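\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{The shrinkage patterns of the PLS estimator\\ along its whole path}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each step, Partial Least Squares (PLS) shrinks the least squares estimator along some of the $r$ eigendirections of the design and expands it along the others. The patterns possible at one step are known, and they are the same for all designs. We ask which successions of patterns are possible. Each succession is encoded by an alternating sign matrix, but the set of matrices that occur depends on the design, already for $r=5$. We prove that every design allows $r^{(2+o(1))r}$ successions, a vanishing fraction of those allowed by some design, and that their large-scale shapes are exactly the copulas. Our main result is that deciding whether a given succession can occur is complete for the existential theory of the reals. Unless $\mathrm P=\mathrm{NP}$, the one-step characterization therefore has no efficiently checkable extension to the whole path.
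\end{abstract}

\begin{center}
{\bf\small Keywords}\\[4pt]
Partial Least Squares, filter factors, shrinkage, orthogonal polynomials, Jacobi matrices, Ritz values, alternating sign matrices, existential theory of the reals.
\end{center}

\section{Introduction}

PLS regression handles collinear covariates by restricting least squares to a growing sequence of Krylov subspaces \citep{HE88}. It is often compared with ridge and principal components regression through its filter factors, the numbers by which it multiplies the least squares coefficients along the eigendirections of the design. Unlike those of its competitors, these factors depend on the response and may exceed one \citep{FF93}. A survey is given by \citet{KRA07}.

Which factors exceed one at a fixed step is completely understood. \citet{BD00} and \citet{LC00} proved that at step $k$ the spectrum splits into $k+1$ intervals, alternately shrunk and expanded. \citet[Theorem 2.4]{FOS25} proved the converse: every such pattern occurs for some response, whatever the eigenvalues are.

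\citet{BGL14b} derive the alternation from the theory of discrete orthogonal polynomials. They remark that their explicit formula for the factors shows no ordering and no link between them. Yet the same formula shows that the top direction changes regime at every step, and that the bottom one never does. This suggests a question that seems not to have been asked. \emph{If we record, for every step and every direction, whether PLS shrinks or expands, which tables can we obtain?}

Equivalently, we ask which sign patterns the eigenvector matrix of a Jacobi matrix can have, or which spectral gaps the Lanczos Ritz values can visit during a whole run. Oscillation theory gives necessary conditions \citep{GK02,SZ75}. The Ritz values of the next-to-last step can be prescribed freely, subject to interlacing \citep{WEN61,SCO79}. Without symmetry, those of all steps can be prescribed \citep{DM12}. We show that in the symmetric case, which is the case of PLS, the constraints between the steps are rich enough to encode polynomial inequalities.

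The paper is organized as follows. Section~\ref{sec:frame} defines the shrinkage table. Section~\ref{sec:asm} identifies it with an alternating sign matrix and gives a way to build tables from small blocks. Section~\ref{sec:design} shows that the design starts to matter with five eigenvalues, although it has no influence on the possible large-scale shapes. Section~\ref{sec:count} finds the growth exponent of the number of tables, for every design. Section~\ref{sec:hard} proves that recognizing a table is as hard as deciding whether a polynomial system has a real solution.

\section{Framework}\label{sec:frame}

\subsection{The regression model and the filter factors}

Let $Y=X\beta^*+\varepsilon$, where $X$ has singular value decomposition $X=\sum_{i=1}^r\sqrt{\lambda_i}\,u_iv_i^T$, and put $\hat p_i=Y^Tu_i$. We assume that $r\ge2$, that $\lambda_1>\dots>\lambda_r>0$ and that no $\hat p_i$ vanishes. Equal eigenvalues have equal filter factors and could be merged.

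The PLS estimator $\hat\beta_k$ minimizes $\|Y-X\beta\|$ over the span of the vectors $(X^TX)^jX^TY$, $0\le j<k$. It can be written
$$\hat\beta_k=\sum_{i=1}^r f_i^{(k)}\frac{\hat p_i}{\sqrt{\lambda_i}}\,v_i,\qquad f_i^{(k)}=1-\hat Q_k(\lambda_i).$$
We use two facts from \citet{BGL14a,BGL14b}. First, $\hat Q_k$ is the orthogonal polynomial of degree $k$ for the measure $\hat\mu=\sum_i\lambda_i\hat p_i^2\,\delta_{\lambda_i}$, normalized by $\hat Q_k(0)=1$. Second,
\begin{equation}\label{eq:formula}
\hat Q_k(x)=\frac1{Z_k}\sum_{|J|=k}V(\lambda_J)^2\prod_{j\in J}\hat p_j^2\lambda_j^2\Big(1-\frac x{\lambda_j}\Big),
\end{equation}
where $J\subset\{1,\dots,r\}$, $V$ is the Vandermonde determinant and $Z_k>0$ is a normalizing constant.

\subsection{Shrinkage tables}

For $k<r$, the sum in \eqref{eq:formula} at $x=\lambda_i$ is a non-zero polynomial in $\hat p_1^2,\dots,\hat p_r^2$. So for almost every $Y$ no factor equals one before step $r$. We call such a response \emph{generic}.

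\medskip\noindent\textbf{Notation.} The \emph{shrinkage table} of a generic response is the array
$$s_{k,i}=\sign\big(1-f_i^{(k)}\big),\qquad 0\le k\le r-1,\quad 1\le i\le r.$$
We read $+$ as shrinkage and $-$ as expansion. The set of tables obtained with the spectrum $\Lambda=(\lambda_1,\dots,\lambda_r)$ is denoted by $\mathcal S(\Lambda)$. Its union over all spectra of size $r$ is denoted by $\mathcal S_r$.

\medskip
Each table of $\mathcal S(\Lambda)$ occurs on an open set of responses. If the noise has a positive density, $\mathcal S(\Lambda)$ is therefore the set of tables with positive probability, whatever $\beta^*$ is.

\section{Connections between PLS and alternating sign matrices}\label{sec:asm}

\subsection{The Jacobi matrix of PLS}\label{sub:jacobi}

The facts in this subsection are classical \citep{GK02,SZ75,BG78}. By a \emph{Jacobi matrix} we mean a symmetric tridiagonal matrix $T$ with diagonal $a_1,\dots,a_r$ and off-diagonal $-b_1,\dots,-b_{r-1}$, where all $b_k>0$. For an interval $I$ of indices, $T_I$ is the principal submatrix on $I$, and $N_I(x)$ is the number of its eigenvalues smaller than $x$, with $N_\emptyset=0$. The polynomials $D_k(x)=\det(T_{[1,k]}-x)$ satisfy
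\begin{equation}\label{eq:rec}
D_k(x)=(a_k-x)D_{k-1}(x)-b_{k-1}^2D_{k-2}(x),\qquad D_0=1,\quad D_{-1}=0,
\end{equation}
and the zeros of $D_{k-1}$ and $D_k$ strictly interlace.

The Jacobi matrices with spectrum $\Lambda$ are in bijection with the probability measures with support $\Lambda$, the $D_k$ being the orthogonal polynomials of the measure. The matrix depends smoothly on the support and on the masses. As $Y$ varies, $\hat\mu$ runs through all these measures up to scale, and $\hat Q_k=D_k/D_k(0)$ with $D_k(0)>0$. Hence
$$s_{k,i}=\sign D_k(\lambda_i)=(-1)^{N_{[1,k]}(\lambda_i)}.$$
We may thus speak of generic Jacobi matrices and of their tables. The table is unchanged when a multiple of the identity is added to $T$, so we no longer require the spectrum to be positive.

An eigenvalue $\lambda$ has the eigenvector $\psi$ given by $\psi_{k+1}=D_k(\lambda)/(b_1\cdots b_k)$. So $T$ is generic when no eigenvector has a zero coordinate, and the columns of the table are the sign patterns of the eigenvectors. For $1\le k\le r-1$, define the \emph{switch} $\tau_k(\lambda)$ to be $1$ if $\psi_k\psi_{k+1}<0$ and $0$ otherwise. It tells whether the direction changes regime between steps $k-1$ and $k$. Computing $\psi$ from either end gives
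\begin{equation}\label{eq:switch}
\tau_k(\lambda)=N_{[1,k]}(\lambda)-N_{[1,k-1]}(\lambda)=N_{[k+1,r]}(\lambda)-N_{[k+2,r]}(\lambda).
\end{equation}
In particular, an eigenvector with no zero coordinate and $\nu$ sign changes has $N_{[1,r-1]}(\lambda)=\nu$. By interlacing, it belongs to the $(\nu+1)$th smallest eigenvalue.

\subsection{Links between the steps}

An \emph{alternating sign matrix} is a square matrix in which, along every row and every column, the partial sums belong to $\{0,1\}$ and the total is $1$. The next proposition combines the classical separation theorems for zeros with the encoding of interlacing arrays due to \citet{MRR83}. Its third point is a form of a theorem of Stieltjes.

\begin{prop}\label{prop:asm}
For a shrinkage table, let $A_{k,i}=\tau_k(\lambda_i)-\tau_k(\lambda_{i+1})$, $1\le k,i\le r-1$.
\begin{enumerate}
\item $A$ is an alternating sign matrix, and it determines the table.
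\item The $i$th direction changes regime exactly $r-i$ times between steps $0$ and $r-1$.
\item The sum of $A$ over any rectangle of consecutive rows and columns is at least $-1$.
\end{enumerate}
\end{prop}

\begin{proof}
For $k<r$ the zeros of $D_k$ lie in $(\lambda_r,\lambda_1)$, so $\tau_k(\lambda_1)=1$ and $\tau_k(\lambda_r)=0$. The partial sums of row $k$ are therefore the numbers $1-\tau_k(\lambda_{i+1})$. They belong to $\{0,1\}$, end with $1$ and determine the switches. The $k$th partial sum of column $i$ is the number of zeros of $D_k$ in $(\lambda_{i+1},\lambda_i)$. An orthogonal polynomial has at most one zero in a gap of the support, and $D_{r-1}$ has one in each gap. This proves the first point. The second is the last remark of Subsection~\ref{sub:jacobi}.

The sum over rows $k+1,\dots,l$ and columns $i,\dots,j-1$ equals $\Delta(\lambda_i)-\Delta(\lambda_j)$, where $\Delta=N_{[1,l]}-N_{[1,k]}$. Delete index $k+1$ from $T_{[1,l]}$. Cauchy's interlacing theorem gives $\Delta-N_{[k+2,l]}\in\{0,1\}$. As $N_{[k+2,l]}$ is non-decreasing and $\lambda_i>\lambda_j$, the third point follows.
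\end{proof}

The cases $i=1$ and $i=r$ of the second point are the properties of the extreme directions recalled in the introduction.

\subsection{Weakly coupled blocks}

We call \emph{Ritz values} of a Jacobi matrix the eigenvalues of all its leading and trailing principal submatrices, the whole matrix being counted once. A matrix of size $m$ has $m^2$ of them. All our general constructions rest on the following lemma, whose first point is essentially known \citep{TOM84}.

\begin{lem}\label{lem:blocks}
Let $T^0=B_1\oplus\dots\oplus B_M$ be a direct sum of Jacobi matrices. Assume that $T^0$ has simple spectrum, and denote its counting functions by $N^0_I$.
\begin{enumerate}
\item $T^0$ is a limit of generic Jacobi matrices with the same spectrum.
\item Assume also that the blocks are generic and that no eigenvalue of a block is a Ritz value of another. Then every Jacobi matrix $T$ close enough to $T^0$ is generic. If $\lambda$ is an eigenvalue of the block ending at index $e$, the nearby eigenvalue of $T$ has the switches
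\begin{equation}\label{eq:limit}
\tau_k=\begin{cases}N^0_{[1,k]}(\lambda)-N^0_{[1,k-1]}(\lambda)&\text{if }k<e,\\[2pt]
N^0_{[k+1,r]}(\lambda)-N^0_{[k+2,r]}(\lambda)&\text{if }k\ge e.\end{cases}
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
1. Let $\Lambda$ be the spectrum of $T^0$. Keep the masses of the measure of each block fixed, move the eigenvalues to a nearby vector $\Lambda'$, and join consecutive blocks by entries $-\eta$. The spectrum of the resulting matrix is a smooth function of $(\Lambda',\eta)$, equal to $\Lambda'$ when $\eta=0$. For small $\eta>0$, the implicit function theorem gives $\Lambda'(\eta)$, tending to $\Lambda$, for which the spectrum is $\Lambda$. A small change of the masses then makes the matrix generic.

2. The number $\lambda$ is not an eigenvalue of $T^0_{[1,k]}$ for $k<e$, nor of $T^0_{[k+1,r]}$ for $k\ge e$. By continuity, the same holds for $T$ and its nearby eigenvalue, and the counts do not change. The first property gives $\psi_j\ne0$ for $j\le e$, and the second gives $\psi_j\neq0$ for $j\ge e$. We conclude with \eqref{eq:switch}.
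\end{proof}

\section{Influence of the design}\label{sec:design}

\subsection{The smallest example}

By the theorem of \citet{FOS25}, the possible values of one row do not depend on the spectrum. This fails for the whole table.

\begin{prop}\label{prop:five}
If $r\le4$, every alternating sign matrix of order $r-1$ occurs with every spectrum. For $r=5$, the table
$$\begin{array}{c|ccccc}
 &\lambda_1&\lambda_2&\lambda_3&\lambda_4&\lambda_5\\\hline
k=0&+&+&+&+&+\\
k=1&-&-&-&+&+\\
k=2&+&+&+&-&+\\
k=3&-&+&+&-&+\\
k=4&+&-&+&-&+
\end{array}$$
occurs with the spectrum $(5,4,3,2,1)$ but not with the spectrum $(13,12,7,2,1)$.
\end{prop}

\begin{proof}
An alternating sign matrix of order at most $3$ is determined by its first and last rows. By \eqref{eq:switch}, these rows give the numbers $i$ of the gaps $(\lambda_{i+1},\lambda_i)$ containing $a_1$ and $a_r$. Apply Lemma~\ref{lem:blocks} to the blocks $\lambda_{\pi(1)},\dots,\lambda_{\pi(r)}$ of size one, where $\pi$ is a permutation. Then $a_1$ lies in the gap next to $\lambda_{\pi(1)}$ on the side of $\lambda_{\pi(2)}$, and symmetrically for $a_r$. For $r=4$, the permutations $1234$, $1423$, $4132$, $2413$ give the pairs of gaps $(1,3)$, $(1,2)$, $(3,2)$, $(2,2)$. With their reversals we get all seven matrices. For $r\le3$ the monotone permutations suffice.

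Now take the spectrum $(5,4,3,2,1)$ with masses $\lambda_i\hat p_i^2=(1,1,30,100,30)$. In the variable $x=\lambda-3$, the polynomials $\hat Q_1,\hat Q_2,\hat Q_3$ are positive multiples of
$$-162x-157,\qquad 11801x^2+18297x+1342,\qquad -347x^3-441x^2+632x+516.$$
They have the required signs. The first and last rows are the same in all tables.

Finally, suppose that the table occurs with the second spectrum, which we shift to $(6,5,0,-5,-6)$. Let $\theta_1<\theta_2$ be the eigenvalues of $T_{[1,2]}$ and $\theta_3<\theta_4$ those of $T_{[4,5]}$. The table, \eqref{eq:switch} and interlacing give
$$-6<\theta_1<-5<a_1<\theta_2<0<\theta_3<a_5<5<\theta_4<6.$$
Reversing the indices and changing the sign of the diagonal preserves the spectrum and these inequalities. So we may assume $\theta_3\le|\theta_2|$. Expanding $D_5$ along the middle row shows that, for $x\in\{\theta_1,\theta_2\}$,
$$b_2^2=\frac{x+5}{x-a_1}\,h(x),\qquad h(x)=(x+6)\cdot(5-x)\cdot\frac{-x}{\theta_3-x}\cdot\frac{6-x}{\theta_4-x}.$$
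The fraction in front of $h$ lies in $(0,1)$ at $\theta_1$ and exceeds $1$ at $\theta_2$. Hence $h(\theta_2)<h(\theta_1)$.

Put $d=\theta_2-\theta_1\in(0,6)$. When $x$ passes from $\theta_1$ to $\theta_2$, the first, second and fourth factors of $h$ are multiplied by at least $1+d$, $1-d/10$ and $1$. Since $\theta_3\le|\theta_2|$, the third is multiplied by at least $(|\theta_1|+|\theta_2|)/(2|\theta_1|)\ge1-d/10$. The function $(1+d)(1-d/10)^2$ is log-concave on $[0,6]$, with values $1$ and $1.12$ at the endpoints. Thus $h(\theta_2)\ge h(\theta_1)$, a contradiction.
\end{proof}

\subsection{Large-scale shape}

The influence of the design disappears when we look only at the overall shape of a large table. For $x,y\in[0,1]$, let
$$C_A(x,y)=\frac1{r-1}\sum_{k\le(r-1)x}\ \sum_{i\le(r-1)y}A_{k,i}.$$
Up to normalization, this counts the boundaries between shrunk and expanded intervals in the top fraction $y$ of the spectrum, after a fraction $x$ of the steps. Recall that a \emph{copula} is the distribution function of a probability measure on $[0,1]^2$ with uniform marginals.

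\begin{prop}\label{prop:copula}
Fix any spectrum $\Lambda_r$ of each size $r$. The uniform limits of the functions $C_A$, for tables in $\mathcal S(\Lambda_r)$ and $r\to\infty$, are exactly the copulas.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:asm}, a limit $C$ vanishes on the axes, satisfies $C(x,1)=C(1,x)=x$ and has a non-negative increment on each rectangle. So it is a copula.

Conversely, each copula is the uniform limit of functions $r^{-1}\#\{l\le rx:\pi_r(l)\le ry\}$, where $\pi_r$ is a permutation of $\{1,\dots,r\}$ \citep{HKMRS13}. Apply Lemma~\ref{lem:blocks} to the blocks $\lambda_{\pi_r(1)},\dots,\lambda_{\pi_r(r)}$. The zeros of $D_k$ are then close to $\lambda_{\pi_r(1)},\dots,\lambda_{\pi_r(k)}$. The sum of $A$ over its first $k$ rows and $i$ columns is the number of these zeros above $\lambda_{i+1}$. It differs from $\#\{l\le k:\pi_r(l)\le i\}$ by at most one.
\end{proof}

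\section{Number of shrinkage tables}\label{sec:count}

There are $(27/16)^{r^2/2+o(r^2)}$ alternating sign matrices of order $r-1$, by the product formula of \citet{ZEI96}. Very few of them come from PLS.

\begin{theorem}\label{th:count}
Uniformly over all spectra $\Lambda$ of size $r$,
$$\log|\mathcal S(\Lambda)|=2r\log r+O(r\log\log r).$$
Moreover,
$$3r\log r-O(r\log\log r)\le\log|\mathcal S_r|\le4r\log r+O(r).$$
\end{theorem}

So all designs have the same growth exponent, and each of them produces at most a fraction $r^{-(1-o(1))r}$ of the possible tables.

We use two published results. By \citet{WAR68}, if $s\ge q$ real polynomials in $q$ variables have degree at most $d$, the set where none of them vanishes has at most $(4eds/q)^q$ connected components. Counting configurations by bounds of this kind goes back to \citet{GP86}. By \citet{WEN61}, any $m$ numbers and any $m-1$ numbers strictly interlacing them are the spectra of a Jacobi matrix and of its leading submatrix of size $m-1$.

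\begin{proof}
\emph{Upper bounds.} For fixed $\Lambda$, formula \eqref{eq:formula} expresses the table as the signs of $r^2$ polynomials of degree at most $r$ in the $r$ variables $\hat p_j^2$. Hence $|\mathcal S(\Lambda)|\le(4er^2)^r$. When $\Lambda$ is free, take as variables the $2r-1$ entries $a_k,b_k$. The table is locally constant where neither the $b_k$ nor the resultants of $D_k$ and $D_r$, $0\le k<r$, vanish. These are $2r-1$ polynomials of degree at most $r^2$. Hence $|\mathcal S_r|\le(4er^2)^{2r-1}$.

\medskip
\emph{Lower bound for a given spectrum.} Let $r$ be large, let $m=\lceil\log r\rceil$, and let $c$ be the largest integer with $2mc(m+1)<r$. Call \emph{markers} the eigenvalues $\lambda_{1+j(m+1)}$, $0\le j\le2mc$. They delimit $2mc$ open intervals, the \emph{cells}, each containing $m$ eigenvalues. Group consecutive cells into $2m$ \emph{zones} of $c$ cells.

Distribute the eigenvalues inside the cells among $2mc$ blocks of size $m$. Each of the first $mc$ blocks takes one eigenvalue from every odd zone, and each of the others takes one from every even zone. A whole zone lies between two consecutive eigenvalues of a block. In each of these $m-1$ zones, choose a cell and a point in it. By Wendroff's theorem we can build the block so that these points are the eigenvalues of its leading submatrix of size $m-1$. Append the markers and the unused eigenvalues as blocks of size one. By the first point of Lemma~\ref{lem:blocks}, there is a generic $T$ with spectrum $\Lambda$ as close as we wish to the direct sum.

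The table of $T$ reveals the cells of the eigenvalues and of the chosen points of every block. Indeed, let the block occupy the indices $k+1,\dots,k+m$ and let $\lambda_i$ be a marker. By continuity, $s_{k,i}s_{k+m,i}$ is the sign at $\lambda_i$ of the characteristic polynomial of the block. This polynomial has at most one zero per cell, so its sign changes exactly across the cells containing a zero. In the same way, $s_{k,i}s_{k+m-1,i}$ reveals the cells of the chosen points. Therefore
$$|\mathcal S(\Lambda)|\ge\left(\frac{(mc)!}{(m!)^c}\right)^{2m}c^{\,2mc(m-1)}\ge(c/e)^{2mc(2m-1)}.$$
It remains to note that $2mc(2m-1)=2r-O(r/\log r)$ and $\log c=\log r-O(\log\log r)$.

\medskip
\emph{Lower bound for a free spectrum.} Let $t=\lceil r/\log r\rceil$. Choose a Jacobi matrix $B_0$ of size $t$ such that the zeros of its polynomials $D_1,\dots,D_t$ are all distinct. This can be done row by row: by \eqref{eq:rec}, a given number is a zero of $D_k$ for at most one value of $a_k$. The zeros of $D_1,\dots,D_{t-1}$ cut the line into $t(t-1)/2+1$ \emph{slots}. The signs of these polynomials at a point $x$ determine the counts $N_{[1,k]}(x)$, and hence the slot of $x$.

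Put $B_0$ first, and repeat the previous construction after it with $r-t$ in place of $r$. There are at most $t$ cells, so we can fix the markers in such a way that each cell contains $q=\lfloor t/3\rfloor$ whole slots. Fix the unused eigenvalues too. In each cell, place the $m$ eigenvalues in any $m$ of these $q$ slots. All new eigenvalues are taken distinct from the zeros of $D_1,\dots,D_t$.

Rows $0,\dots,t-1$ of the table give the number of eigenvalues in each slot, so they reveal these new choices. The ranks of the markers in the spectrum do not depend on the choices, so the earlier ones are read as before. The count for size $r-t$ is thus multiplied by
$$\binom qm^{2mc}\ge(q/m)^{2m^2c}=\exp\big(r\log r-O(r\log\log r)\big).$$
Since $2(r-t)\log(r-t)=2r\log r-O(r)$, the proof is complete.
\end{proof}

\section{Recognition of shrinkage tables}\label{sec:hard}

\subsection{Main result}

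One could hope to describe $\mathcal S_r$ by adding further combinatorial rules to Proposition~\ref{prop:asm}. We now show what stands in the way. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP; see \citet{MAT14} for an introduction.

\begin{theorem}\label{th:main}
Deciding whether a given $r\times r$ array of signs is the shrinkage table of some design and some response is $\exists\mathbb R$-complete. In particular, it is NP-hard.
\end{theorem}

Consequently, no set of rules checkable in polynomial time characterizes the shrinkage tables, unless $\mathrm P=\mathrm{NP}$. They do not even admit certificates of polynomial size checkable in polynomial time, unless $\mathrm{NP}=\exists\mathbb R$.

The proof goes through an intermediate problem. Give the sizes of several Jacobi matrices, and label each of their Ritz values by its block, its submatrix and its rank. A \emph{Ritz order} is a total order on all these labels that respects the interlacing inside each block. It is \emph{realizable} if there are blocks whose Ritz values are distinct and arranged in this order.

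\begin{lem}\label{lem:rigid}
From a Ritz order one can compute in polynomial time an array of signs that is a shrinkage table if and only if the order is realizable.
\end{lem}

\begin{lem}\label{lem:arith}
Deciding whether a Ritz order is realizable is $\exists\mathbb R$-hard, even with blocks of size at most three.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
An array is a shrinkage table if and only if there are a Jacobi matrix $T$, numbers $\lambda_1>\dots>\lambda_r$ and vectors $\psi^{(i)}$ with the prescribed signs such that $T\psi^{(i)}=\lambda_i\psi^{(i)}$. So the problem is in $\exists\mathbb R$. The two lemmas give its hardness.
\end{proof}

\subsection{Reading Ritz values in a table}

Lemma~\ref{lem:blocks} produces a table from weakly coupled blocks. The difficulty is that the same table might also come from a strongly coupled matrix. The next lemma, a discrete Sturm comparison, holds whatever the couplings are.

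\begin{lem}\label{lem:compare}
Let $\lambda$ be an eigenvalue of a generic Jacobi matrix $T$, and let $1\le k<l\le r-1$. Put $\nu=\sum_{k<j<l}\tau_j(\lambda)$, and let $\theta$ be the $(\nu+1)$th smallest eigenvalue of $T_{[k+1,l]}$. If $\tau_k(\lambda)=\tau_l(\lambda)=0$, then $\lambda\le\theta$. If $\tau_k(\lambda)=\tau_l(\lambda)=1$, then $\lambda\ge\theta$.
\end{lem}

\begin{proof}
Add $-b_k\psi_k/\psi_{k+1}$ to the first diagonal entry of $T_{[k+1,l]}$ and $-b_l\psi_{l+1}/\psi_l$ to the last one. The restriction of $\psi$ is an eigenvector of the new matrix for the eigenvalue $\lambda$. It has $\nu$ sign changes, so $\lambda$ is the $(\nu+1)$th smallest eigenvalue of this matrix. The added terms are both negative in the first case and both positive in the second. The min--max principle gives the result.
\end{proof}

To apply this lemma we need equal switches at the two ends. We obtain them by surrounding each block with two auxiliary blocks whose eigenvalues nearly coincide with its Ritz values.

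\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
\emph{Construction.} Suppose first that $B_1,\dots,B_M$ realize the order. Let $\Theta_j$ be the set of Ritz values of $B_j$ and $\Theta=\bigcup_j\Theta_j$. By Lemma~\ref{lem:blocks}, choose a generic Jacobi matrix $G_j$ with spectrum $\Theta_j$, very close to the diagonal matrix that lists $\Theta_j$ in increasing order. Its table depends only on its size. Then take $\delta>0$ very small and form the direct sum $T^0$ of the following blocks, in this order:
\begin{itemize}
\item the blocks $\theta-3\delta$ and $\theta+3\delta$ of size one, for $\theta\in\Theta$, in increasing order;
\item the three blocks $G_j-\delta I$, $B_j$, $G_j+\delta I$, for $j=1,\dots,M$;
\item the blocks $\theta-2\delta$ and $\theta+2\delta$ of size one, for $\theta\in\Theta$, in increasing order.
\end{itemize}
The second point of Lemma~\ref{lem:blocks} applies and gives a table $S$. Its columns are labelled by numbers $\theta+h\delta$ with $\theta\in\Theta$ and $|h|\le3$, sorted by $\theta$ and then by $h$.

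By \eqref{eq:limit}, to compute $S$ we need only count, for each such number, the smaller eigenvalues of each leading or trailing submatrix of each block. For the submatrices of the $B_j$, and for all whole blocks, the Ritz order gives this count. For a proper submatrix of $G_j\pm\delta I$, the count equals the count at $\theta$ for the same submatrix of $G_j$. If $\theta\notin\Theta_j$, this is the count for the diagonal matrix, which the Ritz order gives. If $\theta\in\Theta_j$, it is a sum of switches in the table of $G_j$, by \eqref{eq:switch}.

These rules use only the Ritz order. We let them define the array $S$ for every Ritz order, realizable or not. The computation takes polynomial time, and $S$ is a shrinkage table when the order is realizable.

\medskip
\emph{Converse.} Let $T$ be any generic Jacobi matrix with table $S$, and let $\tilde B_j$ be its submatrix on the indices assigned to $B_j$. For a label $\theta$, denote by $\tilde\theta$ the corresponding Ritz value of $\tilde B_j$. Denote by $\lambda(\theta,h)$ the eigenvalue of $T$ whose column is labelled $\theta+h\delta$.

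Suppose that $\theta$ labels the $(\nu+1)$th smallest eigenvalue of a leading submatrix of $B_j$, on the indices $[k+1,l]$. The blocks $\theta\pm2\delta$ come after $B_j$, so the switches $\tau_k,\dots,\tau_l$ of their columns are given by the first line of \eqref{eq:limit}. By interlacing, deleting the last index of a Jacobi matrix lowers the count by one just above an eigenvalue, and leaves it unchanged just below. Our rules respect this, because the Ritz order and the table of $G_j$ do.

Now $\theta+2\delta$ is just above both $\theta$ and the eigenvalue $\theta-\delta$ of the block $G_j-\delta I$, which ends at index $k$. Its column therefore has $\tau_k=\tau_l=1$. Likewise $\theta-2\delta$ is just below both, and its column has $\tau_k=\tau_l=0$. In both columns the switches strictly between $k$ and $l$ add up to $\nu$. Lemma~\ref{lem:compare}, applied to $T$, gives
$$\lambda(\theta,-2)\le\tilde\theta\le\lambda(\theta,2).$$
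For a trailing submatrix, the mirror argument uses the blocks $\theta\pm3\delta$, the block $G_j+\delta I$ and the second line of \eqref{eq:limit}. In all cases $\tilde\theta\in[\lambda(\theta,-3),\lambda(\theta,3)]$. These intervals are disjoint and arranged in the given order. So $\tilde B_1,\dots,\tilde B_M$ realize it.
\end{proof}

\subsection{Computing with Ritz values}

We start from the theorem of \citet{MNE88} and \citet{SHO91}, also proved in \citet{MAT14}: it is $\exists\mathbb R$-complete to decide whether there are points in the plane with a prescribed non-zero orientation for every triple. An orientation is the sign of a determinant. So the following problem is $\exists\mathbb R$-hard: given quadratic forms $F_1,\dots,F_s$ on $\mathbb R^q$, each a sum of six terms $\pm x_ix_j$, is there an $x$ with
\begin{equation}\label{eq:system}
F_1(x)>0,\ \dots,\ F_s(x)>0\,?
\end{equation}
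Two devices below are adapted from the proofs of that theorem. One is to shift variables so that their order is known. The other is to replace an exact construction by bounds from both sides.

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
\emph{Step 1: two gates.} A gate computes an output $z$ from arguments $y$ through an equation $\Phi(y,z)=0$ satisfied by Ritz values.

(A) The diagonal entries of a Jacobi matrix of size two lie strictly between its eigenvalues and have the same sum. Any two such pairs occur. So if $y_3\notin\{y_1,y_2\}$ and
$$\Phi:=y_1+y_2-y_3-z=0,$$
the pairs $\{y_1,y_2\}$ and $\{y_3,z\}$ form the Ritz values of a block of size two.

(B) In a Jacobi matrix of size three, let $y_1<y_2$ be the zeros of $D_2$, let $z=a_1$ and $y_3=a_3$, and let $y_4,y_5$ be the smallest and largest eigenvalues. Then
\begin{equation}\label{eq:domain}
y_4<y_1<z<y_2<y_5,\qquad y_4<y_3<y_5.
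\end{equation}
By \eqref{eq:rec}, $b_2^2=(y_1-x)(y_2-x)(y_3-x)/(z-x)$ for both $x=y_4$ and $x=y_5$. Hence
$$\Phi:=\varphi(y_1)+\varphi(y_2)+\varphi(y_3)-\varphi(z)=0,\qquad\text{where }\varphi(x)=\log\frac{x-y_4}{y_5-x}.$$
Conversely, numbers satisfying \eqref{eq:domain} and $\Phi=0$ come from a unique block: take $a_2=y_1+y_2-z$, $b_1^2=(z-y_1)(y_2-z)$ and $b_2^2$ as above. This block has three \emph{extra} Ritz values, which are smooth functions of $y$.

On the convex domain \eqref{eq:domain}, the derivatives of $\Phi$ in $y_1,y_2,y_3$ are positive and its derivative in $z$ is negative. Since $y_1<z<y_2$, we also have
$$\frac{\partial\Phi}{\partial y_4}=\frac1{z-y_4}-\sum_{l\le3}\frac1{y_l-y_4}<0,\qquad
\frac{\partial\Phi}{\partial y_5}=\frac1{y_5-z}-\sum_{l\le3}\frac1{y_5-y_l}<0.$$
So, for both gates, every partial derivative of $\Phi$ has a constant sign. Both gates commute with increasing affine maps.

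When $(y_4,y_5)=(-11,11)$, gate (B) gives $z=(121e_1+e_3)/(121+e_2)$, where $e_1,e_2,e_3$ are the elementary symmetric functions of $y_1,y_2,y_3$. On the line
\begin{equation}\label{eq:line}
y=(-7+2\xi,\ 3+2\xi,\ 1-\xi,\ -11,\ 11)
\end{equation}
we have $e_2=-25$. Therefore $z=-4+\zeta(\xi)$, where
\begin{equation}\label{eq:square}
\zeta(\xi)=\frac{47}{12}\xi+\frac18\xi^2-\frac1{24}\xi^3,\qquad \zeta(\xi)+\zeta(-\xi)=\frac{\xi^2}4.
\end{equation}
At $\xi=0$ the block has diagonal $(-4,0,1)$ and $(b_1^2,b_2^2)=(21,96)$. Its extra Ritz values are $-3$ and $(1\pm\sqrt{385})/2$, so its nine Ritz values are distinct.

\medskip
\emph{Step 2: a circuit.} We build a circuit with input nodes $0$, $-1$ and $i+x_i$, $1\le i\le q$. The \emph{address} of a node is its value at $x=0$, and its \emph{content} is its value minus its address.

Gate (A) produces the constants $-2,\dots,-L$ through $-(j+1)=(-j)+(-1)-0$. Through $y+0-(-j)$, it then copies the content of any node with non-negative address to any higher integer address up to $L$. Each of the following operations is carried out in a new window of addresses around an integer $K$, above all addresses used before.
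\begin{itemize}
\item Copy contents $\xi_1,\xi_2,\xi_3$ to $K+1,K+2,K$. Gate (A) gives the content $\xi_1+\xi_2-\xi_3$ at $K+3$.
\item Copy contents $2\xi,2\xi,-\xi,0,0$ to $K-7,K+3,K+1,K-11,K+11$. Gate (B) gives the content $\zeta(\xi)$ at $K-4$.
\end{itemize}
By \eqref{eq:square} and the identity $x_ix_j=\frac14(x_i+x_j)^2-\frac14(x_i-x_j)^2$, we obtain each $F_j(x)$ as a content. Finally, for each $j$, copy $F_j(x)$ and $0$ to two nodes with a common new address. These are the only nodes that share an address. The number of gates and the required value of $L$ are $O(q+s)$.

\medskip
\emph{Step 3: the Ritz order.} Fix distinct positive numbers $\kappa_1,\dots,\kappa_5$. For each type of gate, let $d$ be the vector with coordinates $\kappa_l\sign(\partial\Phi/\partial y_l)$. Moving the arguments along $d$ increases the output. We choose the $\kappa_l$, once and for all, so that the three extra Ritz values have non-zero derivatives along $d$ at the point $\xi=0$ of \eqref{eq:line}. This is possible because these values commute with translations and so have non-zero gradients.

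Suppose that \eqref{eq:system} has a solution $x$. By homogeneity we may take it as small as we wish. Number the gates $g=1,\dots,H$ in the order of evaluation. To each input node attach a block of size one, equal to its value. To gate $g$, with arguments $y$, attach the two blocks with arguments $y\pm\delta^{H+1-g}d$, and call their outputs $z^\pm$. For small $x$, and then small $\delta>0$, all the Ritz values are distinct and are ordered as follows.
\begin{itemize}
\item The values that tend to a given node as $\delta\to0$ form a group, and the extra values form pairs. Groups and pairs are ordered by their positions at $x=0$. At a shared address, the group of $F_j$ lies above the group of $0$.
\item Each group has a centre, which is $z^-<z^+$ for an output and a single value for an input. The arguments of later gates lie outside the centre, on the side to which they were moved. Their distance increases with $g$, and with $\kappa_l$ for a given $g$.
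\item The order in a pair of extra values is given by the sign of the derivative along $d$.
\end{itemize}
This description does not involve $x$ and respects interlacing. It defines a Ritz order, computable in polynomial time, whether or not \eqref{eq:system} has a solution. If there is a solution, the order is realizable.

\medskip
\emph{Step 4: the converse.} Take any blocks that realize this order. After an increasing affine map, the blocks of the inputs $0$ and $-1$ equal $0$ and $-1$. Define $x$ by writing the other input blocks as $i+x_i$. We claim that the circuit can be evaluated exactly at $x$, and that each gate then has its output in $(z^-,z^+)$.

Consider a gate, and assume the claim for the earlier ones. Let $y$ be its exact arguments and $y^\pm$ the arguments of its two blocks. Each $y_l$ lies within the centre of its group. By the order, $y^+_l-y_l$ has the sign of $\partial\Phi/\partial y_l$, and $y_l^--y_l$ has the opposite sign. For gate (B), the order of the groups also shows that $(y,z^\pm)$ belongs to the convex domain \eqref{eq:domain}. Hence, for both gates,
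$$\Phi(y,z^+)<\Phi(y^+,z^+)=0=\Phi(y^-,z^-)<\Phi(y,z^-).$$
So the equation $\Phi(y,z)=0$ has its solution in $(z^-,z^+)$, which proves the claim.

At the $j$th shared address $K$, the exact values of the two nodes are $K+F_j(x)$ and $K$. The first group lies above the second, so $F_j(x)>0$. Thus $x$ solves \eqref{eq:system}.
\end{proof}

\section{Conclusion}

One step of PLS obeys a single alternation rule, the same for all designs. The whole path is much more constrained. It is encoded by an alternating sign matrix, each design allows only $r^{(2+o(1))r}$ of these matrices, and which ones it allows depends on its eigenvalues. The large-scale shapes have a complete description by copulas, whereas exact recognition is $\exists\mathbb R$-complete. The same statements hold for the eigenvector signs of Jacobi matrices and for the gaps visited by the Lanczos Ritz values.

Two points remain open. We have not closed the gap between the exponents $3$ and $4$ for the number of tables over all designs. We also do not know the complexity of recognition when the spectrum is given.

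\end{document}
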